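# TAYLOR SERIES APPROXIMATIONS OF NON-INVERTIBLE TRANSFORMATIONS: SARD'S THRESHOLD AND MINIMAX RATES IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

We determine how well the density of $g(Z)\in\mathbb R^d$ can be estimated in $L^1$ when $Z$ is standard normal in $\mathbb R^k$, $k\ge d$, and the derivative of the unknown transformation $g$ lies in a Hölder ball of order $\beta>0$. No invertibility or rank condition is imposed. We assume instead that sets of volume $v$ have probability at most $Mv^\theta$, which for $\theta=1$ means a bounded density. When the constants defining the class are large enough, uniformly consistent estimation is possible if and only if $\beta\ge k-d$, the smoothness threshold of Sard's theorem. At the threshold the rate is at best logarithmic. Above it the minimax rate is, up to logarithmic factors, $n^{-\beta/(2\beta+d)}+n^{-\gamma/(\gamma+k)}$ with $\gamma=\theta(\beta-k+d)$. One bona fide estimator, built from local Taylor polynomials, attains this rate without knowing any of the parameters, although it is not computationally practical. A kernel estimator with a non-random bandwidth is slower by a power of $n$, whatever the order of its kernel.

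KEYWORDS: Adaptive estimation, critical values, generative models, higher order kernels, minimax rates, Sard's theorem, Taylor series approximations, transformation of data.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$. The accuracy of the kernel density estimator (KDE)

$$\hat f(x;h)=(nh^d)^{-1}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big)\tag{1.1}$$

depends on the smoothness of $f$. Transformation methods start from a different premise, namely that $f$ becomes simple after a change of variables (Devroye and Györfi, 1985, Chapter 9). Ruppert and Cline (1994) and Hössjer and Ruppert (1995) showed that transforming by a smoothed empirical distribution function gives the rates of higher order kernels together with a bona fide estimate. Hössjer and Ruppert (1994) found that a local Taylor polynomial of the transformation is enough for a fourth order rate. A Taylor polynomial need not be monotone, and they removed its extra branches by truncation. This is harmless at a point where the true transformation has a positive derivative.

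We ask what happens when the extra branches are real. Taking the transformation to run from the reference distribution to the data, suppose that

$$X=g(Z),\qquad Z\sim N(0,I_k),\qquad g:\mathbb R^k\to\mathbb R^d,\quad k\ge d,\tag{1.2}$$

where $g$ is unknown and has $\beta+1$ derivatives. The map may fold, and its rank may drop. The density may then have poles and jumps along unknown sets even if $g$ is a polynomial. Two questions motivate us:

- Is the smoothness of a transformation enough to make a density easy to estimate, or is invertibility essential?
- Can transformations give better rates than higher order kernels, rather than the same ones?

Model (1.2) is also the standard model of generative learning, and most of the related work comes from there. Puchkin et al. (2024) obtained the classical rate, up to a logarithm, in Jensen–Shannon divergence. They take $k=d$, a uniform $Z$, and singular values of $Dg$ bounded away from zero. Wang and Marzouk (2022) also work with invertible maps. Degenerate maps have been treated in Wasserstein and other weak metrics by Schreuder, Brunel and Dalalyan (2021) and by Stéphanovitch, Aamari and Levrard (2024). Those results do not give convergence of densities. Integrability and fractional smoothness of images under polynomial or analytic maps are studied by Bogachev, Kosov and Zelenov (2018), Glazer, Hendel and Sodin (2022) and Kosov and Zhukova (2026). We know of no earlier determination of the minimax $L^1$ rate in (1.2) without a rank condition.

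We find this rate, up to logarithmic factors, assuming in place of a rank condition that $P(X\in A)\le M|A|^\theta$ for all Borel sets $A$. For classes with large enough constants the answer has three parts.

- If $\beta<k-d$, no estimator is uniformly consistent, even for bounded densities.
- If $\beta=k-d$, uniform consistency is possible, but no polynomial rate is.
- If $\beta>k-d$, the rate is the sum of the classical term $n^{-\beta/(2\beta+d)}$ and a new term caused by the critical values of $g$.

The dividing line is the one in Sard's (1942) theorem, in the sharp form due to Bates (1993). In the third case the estimator (1.1) always loses a power of $n$.

The upper bound follows Yomdin (1983) in replacing $g$ by Taylor polynomials on small cubes. We then cut each polynomial into a polylogarithmic number of branches, using a simple form of the analytic charts of Yomdin (1991) and Binyamini and Novikov (2019). Outside a set of small volume, the Taylor remainder only changes a smooth weight on each branch. The weight depends on $d$ variables rather than $k$, which is what makes the sharp rate possible. The approximations at all scales are combined by a localized version of the minimum distance method of Yatracos (1985), with code lengths as in Barron and Cover (1991). The lower bound uses a version of Whitney's (1935) example, arranged so that the image density stays under control.

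Section 2 gives the assumptions. Section 3 contains the results, some remarks and the main proofs. The lemmas are proved in the appendix.

## 2. REGULARITY CONDITIONS AND NOTATION

For $s>0$, let $\|\cdot\|_s$ be the Hölder norm. It bounds the derivatives of order at most $\lceil s\rceil-1$, and the Hölder constant with exponent $s-\lceil s\rceil+1\in(0,1]$ of the highest ones. The $L^1$ norm is written $\|\cdot\|_{L^1}$, and $|A|$ is the Lebesgue measure of $A$.

Fix integers $k\ge d\ge1$ and numbers $\beta>0$, $0<\theta\le1$ and $L,M>0$. We assume the following.

(A1) $X_1,\dots,X_n$ are independent copies of $g(Z)$, where $Z$ is standard normal in $\mathbb R^k$.

(A2) The map $g:\mathbb R^k\to\mathbb R^d$ satisfies $|g(0)|\le L$ and $\|Dg\|_\beta\le L$.

(A3) $P(g(Z)\in A)\le M|A|^\theta$ for every Borel set $A\subset\mathbb R^d$.

By (A3), $g(Z)$ has a density. Let $\mathcal F$ be the class of these densities, and put

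$$\mathcal R_n(\tilde f)=\sup_{f\in\mathcal F}E_f\|\tilde f-f\|_{L^1},\qquad \mathcal R_n=\inf_{\tilde f}\mathcal R_n(\tilde f),$$

where the infimum is over all estimators. We use the abbreviations

$$r=\beta+1,\qquad m=\lceil\beta\rceil,\qquad q=k-d+1,\qquad\gamma=\theta(r-q).\tag{2.1}$$

Thus $m$ is the degree of the Taylor polynomials of $g$, and $\beta>k-d$ means $r>q$.

Further, $I=(-1,1)$, $\varphi$ is the standard normal density in any dimension, $P_f$ is the law with density $f$, and $P_n$ is the empirical measure. Positive constants $c,C$ may change from line to line. They depend only on $d,k,\beta,\theta,L,M$, and in Theorem 2 also on the kernel. The relation $a\asymp b$ means $ca\le b\le Ca$.

## 3. THE MAIN RESULTS

THEOREM 1. There is an estimator $\hat f_n$, which is a probability density and does not depend on $k,\beta,\theta,L$ or $M$, such that the following holds under (A1)–(A3) for all large $n$. The lower bounds require $L,M\ge C_0(d,k,\beta,\theta)$.

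(a) If $\beta>k-d$, then

$$\psi_n(\log n)^{-C}\le\mathcal R_n\le\mathcal R_n(\hat f_n)\le\psi_n(\log n)^C,\qquad \psi_n=n^{-\frac{\beta}{2\beta+d}}+n^{-\frac{\gamma}{\gamma+k}}.\tag{3.1}$$

(b) If $\beta=k-d$, then $\mathcal R_n\ge(\log n)^{-C}$, and $\mathcal R_n(\hat f_n)\to0$.

(c) If $\beta<k-d$, then $\mathcal R_n\ge c$.

THEOREM 2. Let $\beta>k-d$ and $L,M\ge C_0$, and let $K$ be bounded and integrable with $\int K=1$. Put $\alpha=\gamma/(\beta+1)$. For all large $n$, the KDE (1.1) with a non-random bandwidth satisfies

$$\inf_{h>0}\mathcal R_n(\hat f(\cdot\,;h))\ge n^{-\frac{\alpha}{2\alpha+d}}(\log n)^{-C}.\tag{3.2}$$

We comment on the results before turning to the proofs.

*Remark 1.* The first term of $\psi_n$ is the rate for well conditioned invertible transformations. It determines the order of $\psi_n$ exactly when $\gamma(\beta+d)\ge\beta k$. For bounded densities this condition reads

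$$k-d\le\frac{\beta^2}{2\beta+d}.$$

Up to this many surplus latent variables, arbitrary folds and losses of rank cost at most a logarithmic factor. Beyond it the exponent is $(\beta-k+d)/(\beta+d)$, which decreases linearly in $k$ and vanishes at Sard's threshold.

*Remark 2.* For $\theta<1$, (A3) is a bound in weak $L^{1/(1-\theta)}$. The value $\theta=1/2$ allows the pole created by a fold such as $u\mapsto u^2$. With $k=d$ and $\theta=1/2$, the classical exponent survives exactly when $\beta\ge d$. Mere absolute continuity cannot replace (A3): the construction of Lemma A.7 with $b=\omega=1$ would then give $\mathcal R_n\ge c$ for every $\beta$.

*Remark 3.* The exponent in (3.2) is smaller than both exponents in (3.1). Indeed $\alpha<\beta$, and $\alpha/(2\alpha+d)=\gamma/(2\gamma+dr)$ with $dr>k$. As $\beta\to\infty$, the minimax exponent tends to $1/2$. The exponent in (3.2) stays below $1/(d+2)$, since $\alpha<1$.

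*Remark 4.* The upper bounds hold with the same proofs when $Z$ is uniform on $[0,1]^k$. The lower bound for the second term of $\psi_n$ uses the normal tails, and we do not claim it for a uniform $Z$. The powers of $\log n$ are not optimized. The estimator is defined by an exhaustive search and is not meant as a practical algorithm.

*Proof of Theorem 1.* We first construct the estimator and bound its risk for a general density.

**The estimator**

Lemma A.3 associates with a polynomial map $p$ and a tolerance $\tau$ a finite list of patches. Each patch includes a diffeomorphism $z$ from a neighbourhood of the closure of $I^d$ into $\mathbb R^d$. Fix one such list for every $k,m$ and every rational $p,\tau$ to which the lemma applies. A *block* consists of

- such $k,m,p,\tau$, the number of one patch, and a label, *regular* or *singular*;
- a rational point $x_0$ and rational numbers $\sigma,\kappa>0$;
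- a piecewise polynomial $\Gamma$, with rational coefficients, on a uniform grid of $I^d$.

Let $B$ be the closed $\kappa$-neighbourhood of $z(\partial I^d)$, with $z(I^d)$ added if the label is singular. The *set* of the block is $x_0+\sigma B$. Its *function* is the density of the image of $\Gamma(t)\,dt$ under $x_0+\sigma z$.

A *word* is a finite list of blocks. We denote it by $(V,H)$, where $V$ is the union of the sets and $H$ is the sum of the functions. A word is described by a finite list of integers. Fix a prefix code in which $N$ integers of modulus at most $A$ have length $O(N\log(2+A))$. By Kraft's inequality, $\sum e^{-\mathrm{len}}\le1$, the sum being over all words.

Let $J\ge0$ be an integer such that $\rho=2^{-J}$ satisfies $n\rho^2\ge\log n$. Define $\mathcal S_n(J)$ as the set of densities $f$ for which there are words $(V_i,H_i)$, $1\le i\le J$, with

$$\mathrm{len}(V_i,H_i)\le n\rho^22^i,\qquad P_f(V_i)\le2^{-i},\qquad\int_{V_i^c}\big(|f-H_i|-2^i\rho f\big)_+\le\rho.\tag{3.3}$$

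These classes decrease as $J$ increases.

A *test set* is a Boolean combination of $V^1,\dots,V^4$ and $\{H^3>H^4\}$ for some four words $(V^j,H^j)$. Let $\mathrm{len}(A)$ be $23$ plus the least total length of four words that produce $A$. Four words produce at most $2^{32}<e^{23}$ sets, so $\sum_Ae^{-\mathrm{len}(A)}\le1$. Put $t_A=\{(\mathrm{len}(A)+\log n)/n\}^{1/2}$. Call a density $f'$ *admissible* if

$$\big|P_{f'}(A)^{1/2}-P_n(A)^{1/2}\big|\le2t_A\quad\text{for all test sets }A.$$

Fix an $L^1$-dense sequence in each non-empty $\mathcal S_n(J)$. Take the largest $J$ whose sequence has an admissible member, and let $\hat f_n$ be the first such member. If there is none, let $\hat f_n=\varphi$. Only countably many conditions are involved, so $\hat f_n$ is measurable.

We claim that, with an absolute constant $C$,

$$E_f\|\hat f_n-f\|_{L^1}\le C(J+1)2^{-J}\qquad\text{for all }f\in\mathcal S_n(J).\tag{3.4}$$

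The Kullback–Leibler divergence dominates the squared Hellinger distance. Chernoff's bound therefore gives

$$P\big(|P_n(A)^{1/2}-P_f(A)^{1/2}|>t\big)\le2e^{-nt^2}.$$

So with probability at least $1-2/n$, this deviation is at most $t_A$ for every test set. On that event every density within $1/n$ of $f$ is admissible. Hence $\hat f_n\in\mathcal S_n(J)$, and its law $\hat P$ satisfies

$$|\hat P(A)^{1/2}-P_f(A)^{1/2}|\le3t_A\quad\text{for all test sets }A.\tag{3.5}$$

Let $(V_i,H_i)$ and $(\hat V_i,\hat H_i)$ be the words in (3.3) for $f$ and $\hat f_n$. Put $W_0=\mathbb R^d$, $W_i=V_i\cup\hat V_i$ and $S_i=W_{i-1}\setminus W_i$. A test set made from the words of levels $i-1$ and $i$ has

$$t_A\le C\rho2^{i/2}\le C2^{-i/2}.$$

Applying (3.5) to $V_i$ and $\hat V_i$ gives $P_f(W_i)+\hat P(W_i)\le C2^{-i}$. By (3.3) it follows that

$$e_i:=\int_{S_i}\big(|f-H_i|+|\hat f_n-\hat H_i|\big)\le C\rho.$$

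Split $S_i$ into $A_+=S_i\cap\{H_i>\hat H_i\}$ and $A_-=S_i\setminus A_+$. Both are test sets, of mass at most $C2^{-i}$ under either law. So (3.5) yields $|\hat P(A_\pm)-P_f(A_\pm)|\le C\rho$, and

$$\int_{S_i}|f-\hat f_n|\le\sum_\pm|P_f(A_\pm)-\hat P(A_\pm)|+2e_i\le C\rho.$$

The sets $S_1,\dots,S_J,W_J$ cover $\mathbb R^d$, and $W_J$ has mass at most $C\rho$ under both laws. The exceptional event adds at most $4/n$ to the risk. This proves (3.4).

**Upper bound, $\beta>k-d$**

Choose $J$ with $\rho=2^{-J}\asymp\psi_n(\log n)^{C'}$, where $C'$ is large. Then $n\rho^2\ge\log n$. Let $f\in\mathcal F$, $1\le i\le J$ and $\mu=2^{-i}$.

With $\Lambda$ as in Lemma A.5, let $\ell$ be the largest power of two such that $\ell\le1/\log n$ and $M(\Lambda\ell^{r-q})^\theta\le\mu$. Then $\ell\ge\mu^{1/\gamma}(\log n)^{-C}$. Apply Lemma A.5 with this $\ell$ and $\varepsilon=\rho/\mu$. By (A3), the resulting word satisfies the last two conditions in (3.3). It satisfies the first if

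$$(\log n)^C\mu^{1-k/\gamma+d/\beta}\rho^{-2-d/\beta}\le n.$$

The left side is monotone in $\mu\in[\rho,1]$. At the two endpoints the requirement is

$$(\log n)^C\rho^{-(2\beta+d)/\beta}\le n,\qquad(\log n)^C\rho^{-(\gamma+k)/\gamma}\le n.$$

Both hold when $C'$ is large. Thus $\mathcal F\subset\mathcal S_n(J)$, and (3.4) gives the upper bound in (3.1).

**Upper bound, $\beta=k-d$**

Fix $J$. For every density $f$ there is a word with $P_f(V)<2^{-J}$ and $\|f-H\|_{L^1}<2^{-J}$. To see this, use one regular block, scaled so that a large ball lies inside $x_0+\sigma z(I^d)$ and outside the set of the block. Then use the density of rational step functions in $L^1(I^d)$.

Both inequalities are open conditions on $f$. By Lemma A.6, $\mathcal F$ is compact in $L^1$, so finitely many words serve all of $\mathcal F$. Hence $\mathcal F\subset\mathcal S_n(J)$ for large $n$. Since $J$ is arbitrary, (3.4) gives $\mathcal R_n(\hat f_n)\to0$.

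**Lower bounds**

We use Assouad's argument (cf. Tsybakov, 2009, Chapter 2) in the following form. Let $f_\epsilon\in\mathcal F$, $\epsilon\in\{0,1\}^T$, and let $E_1,\dots,E_T$ be disjoint sets. Suppose that $f_\epsilon$ depends on $E_j$ only through $\epsilon_j$, and that its two versions there are at $L^1$ distance at least $\Delta$. Suppose also that changing one coordinate of $\epsilon$ changes the law of the sample by at most $1/2$ in total variation. Then

$$\mathcal R_n\ge T\Delta/4.\tag{3.6}$$

Indeed, the expected losses on $E_j$ at two vectors differing only in $\epsilon_j$ add up to at least $\Delta/2$. Averaging over $\epsilon$ and summing over $j$ gives (3.6).

For the first term of $\psi_n$, start from $g(u)=(u_1,\dots,u_d)$ and divide $[0,1]^d$ into cubes $Q$ of side $\ell$. Add $c\ell^r\sum\epsilon_Q\chi_Q$ to the last coordinate, where $\chi_Q$ is a fixed smooth non-negative bump rescaled to $Q$. For small $c$ this gives a diffeomorphism in $(u_1,\dots,u_d)$ that maps each $Q$ onto itself, and (A2)–(A3) hold.

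Changing $\epsilon_Q$ changes the density on $Q$ by $O(\ell^\beta)$, so the $\chi^2$ divergence is $O(\ell^{2\beta+d})$. It also changes $\int_Qx_df$ by at least $c\ell^{r+d}$ and leaves $\int_Qf$ unchanged. Hence $\Delta\ge c\ell^{\beta+d}$. Taking $\ell$ to be a small multiple of $n^{-1/(2\beta+d)}$ gives $\mathcal R_n\ge cn^{-\beta/(2\beta+d)}$.

For the other bounds, use the family in Lemma A.7. Changing one coordinate changes the law of the sample by at most $Cn\omega\ell^k$. So (3.6) gives

$$\mathcal R_n\ge c\,\omega b^q\qquad\text{whenever }n\omega\ell^k\le c.\tag{3.7}$$

The definitions (A.2) give the following orders.

| Case | $b$ | $\omega$ |
|---|---|---|
| $r>q$ | $1/N$ | $\asymp N^{-r\theta}2^{-N\gamma}$ |
| $r=q$ | $1/N$ | $\asymp N^{-2r\theta}$ |
| $r<q$ | $1$ | $\asymp1$ |

In all cases $\ell\le2^{-N}$. Let $2^N$ be a large multiple of $n^{1/(\gamma+k)}$ in the first case, and a large multiple of $n$ in the other two. Then (3.7) completes the proof of (a), (b) and (c). □

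*Proof of Theorem 2.* Put $h_n=n^{-1/(2\alpha+d)}$, and suppose first that $h\ge h_n$. In Lemma A.7 take the least $N$ with $2^{-Nr}\le c_1h_n$, where $c_1$ is small. Then $\eta\le c_1h$.

Let $f_0$ and $f_1$ correspond to $\epsilon\equiv0$ and $\epsilon\equiv1$, so that $\|f_0-f_1\|_{L^1}\ge c\omega b^q$. The two versions of $g(Z)$ differ by at most $\eta$, and only on an event of probability at most $C\omega b^q$. With $K_h=h^{-d}K(\cdot/h)$, this gives

$$\|K_h*(f_0-f_1)\|_{L^1}\le C\omega b^q\sup_{|y|\le c_1}\|K(\cdot-y)-K\|_{L^1}\le\tfrac12\|f_0-f_1\|_{L^1}.$$

Therefore the $L^1$ norm of the bias at $f_0$ or at $f_1$ is at least $c\omega b^q\ge h_n^\alpha(\log n)^{-C}$.

If $h<h_n$, take $f=\varphi\in\mathcal F$. For $|x|\le1$ the central moments of $\hat f(x;h)$ satisfy

$$\mu_2\ge c(nh^d)^{-1},\qquad\mu_4\le C\{(nh^d)^{-2}+(nh^d)^{-3}\}.$$

By Hölder's inequality,

$$2E|\hat f(x;h)-f(x)|\ge E|\hat f(x;h)-E\hat f(x;h)|\ge\mu_2^{3/2}\mu_4^{-1/2}\ge c\min\{1,(nh^d)^{-1/2}\}\ge ch_n^\alpha.$$

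Integration over $|x|\le1$ finishes the proof. □

## APPENDIX

Lemmas A.1–A.3 concern polynomials. Their constants depend only on dimensions and degrees, and not on coefficients.

Let $\mathbb D_\varrho$ be the open complex polydisc of radius $\varrho$ about the origin. A holomorphic function $\xi$ is *algebraic of degree at most $D$* if $\Phi(t,\xi(t))\equiv0$ for a non-zero polynomial $\Phi$ of degree at most $D$. By elimination, bounded degree is preserved under sums, products, holomorphic quotients and affine substitutions. It is also preserved on taking holomorphic roots of a polynomial of bounded degree with such coefficients. The first lemma is a classical fact about multivalent functions; compare Lemma 3 of Binyamini and Novikov (2019).

LEMMA A.1. If $\xi$ is algebraic of degree at most $D$ and has no zero in $\mathbb D_4$, then $|\nabla\log\xi|\le C$ on $\mathbb D_3$.

*Proof.* On a generic line parallel to the $i$th axis, $\xi$ is constant or takes each value at most $D$ times. Consider the unit disc about a point $t\in\mathbb D_3$ in such a line. By Bloch's theorem, its image under $\log\xi$ contains a disc of radius $c|\partial_i\log\xi(t)|$. That disc cannot contain $D+1$ points congruent modulo $2\pi\sqrt{-1}$, so its radius is bounded. Continuity extends the bound to all lines. □

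A *cell* in dimension $j$ is a map $\Psi:\mathbb D_4\to\mathbb C^j$ of the form

$$\Psi_i(t)=a_i(t_1,\dots,t_{i-1})+b_i(t_1,\dots,t_{i-1})\,t_i,\qquad i=1,\dots,j.$$

Here $a_i,b_i$ are holomorphic, algebraic and real at real points, and $b_i$ has no zero. A cell is injective, and its Jacobian determinant has no zero. Its *core* is $\Psi(I^j)$.

To *refine* a cell, divide $I^j$ into $N^j$ equal cubes with centres $t_0$, and replace $\Psi$ by the cells $\Psi(t_0+t/N)$. By Lemma A.1, a bounded $N$ suffices to make every zero-free algebraic function of bounded degree satisfy, in the new coordinates,

$$|\xi(t)/\xi(0)-1|\le\tfrac12\qquad\text{on }\mathbb D_4.\tag{A.1}$$

LEMMA A.2. Let $\Delta$ be a non-zero real polynomial in $j$ variables, and let $0<\tau<1/2$. There are at most $C\log^j(1/\tau)$ cells $\Psi$, with degree and modulus at most $C$, such that $\Delta\circ\Psi$ has no zero in $\mathbb D_4$. Their cores are disjoint subsets of $I^j$ and cover it up to measure $C\tau$.

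*Proof.* We use induction on $j$, the case $j=0$ being trivial. Write the variables as $(x,y)$ with $y$ scalar, and multiply $\Delta$ by $y^2-1$. Let $\xi_i$ be the roots of $\Delta$ in $y$. The polynomial

$$\prod_{i,l}\big(y-(\xi_i+\xi_l)/2\big)$$

has coefficients in $\mathbb R(x)$. Remove its repeated factors and clear denominators to obtain a polynomial $\Delta^*$ of bounded degree. Let $\Delta_0(x)\not\equiv0$ be the product of the leading coefficients of $\Delta$ and $\Delta^*$ and the discriminant of $\Delta^*$. Where $\Delta_0\ne0$, the roots of $\Delta^*$ are simple. They consist of the roots of $\Delta$ and their midpoints.

Apply the induction hypothesis to $\Delta_0$, and let $\Psi'$ be one of the resulting cells. Since $\mathbb D_4$ is simply connected, the roots of $\Delta^*(\Psi'(t),\cdot)$ are holomorphic functions whose differences have no zeros. By continuity, the multiplicity of each as a root of $\Delta$ is constant. A root that is real at one real point is real at all real points. The constants $\pm1$ are among these real roots.

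Let $\xi_-<\xi_+$ be consecutive real roots in $[-1,1]$. For a root $\xi$ of $\Delta$, put

$$\zeta=(\xi-\xi_-)/(\xi_+-\xi_-).$$

At a real point, $\operatorname{Re}\xi=(\xi+\bar\xi)/2$ is a real root of $\Delta^*$. Hence $\operatorname{Re}\zeta\notin(0,1)$ there. Each of $\zeta$, $1-\zeta$ and $\xi_\pm+1$ is identically zero or has no zero. Refine $\Psi'$ so that the zero-free ones satisfy (A.1). Then $\xi_\pm$ are bounded.

If $\operatorname{Re}\zeta(0)\le0$, then $\zeta$ avoids the open sector $|\arg|<\pi/4$ throughout $\mathbb D_4$. If $\operatorname{Re}\zeta(0)\ge1$, the same holds for $1-\zeta$. In both cases $\zeta$ avoids the open square with diagonal $[0,1]$.

Divide $(\tau,1-\tau)$ into $O(\log(1/\tau))$ intervals $(y_0-\varrho,y_0+\varrho)$ such that the disc of radius $4\varrho$ about $y_0$ lies in this square. For each interval, extend $\Psi'$ by

$$\Psi_j=\xi_-+(\xi_+-\xi_-)(y_0+\varrho t_j).$$

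This function never equals a root of $\Delta$. The new cores omit only a fraction $2\tau$ of each fibre over an old core, which completes the induction. □

LEMMA A.3. Let $p:\mathbb R^k\to\mathbb R^d$ be a polynomial map of degree at most $m$ with $p(I^k)\subset I^d$. Put $\Pi(u)=(p(u),u_{d+1},\dots,u_k)$, and suppose that $|\det D\Pi(0)|\ge\tau$, where $0<\tau<1/2$. There are at most $C\log^k(1/\tau)$ pairs $(U,z)$, called *patches*, with the following properties.

(i) $U:\mathbb D_4\to\mathbb C^k$ is holomorphic, injective and bounded by $C$, and it maps real points into $I^k$. The sets $U(I^k)$ are disjoint and cover $I^k$ up to measure $C\tau$.

(ii) $z$ is a cell in dimension $d$, bounded by $C$, and $p(U(t,s))=z(t)$, where $t$ denotes the first $d$ variables.

(iii) $\det DU$ and $\det Dz$ satisfy (A.1).

*Proof.* The components of $\Pi$ are algebraically independent, since $\det D\Pi\not\equiv0$. A count of monomials gives, for each $i$, a non-zero real polynomial $\Phi_i(x,y)$ of bounded degree with $\Phi_i(\Pi(u),u_i)\equiv0$. We may take it irreducible, and it has positive degree in $y$. Let $\Phi$ be the product of $y-1,y+1,\Phi_1,\dots,\Phi_k$, with proportional factors taken only once. Let $\Delta(x)\not\equiv0$ be its leading coefficient times its discriminant in $y$.

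Apply Lemma A.2 to $\Delta$ with tolerance $\tau'=\tau^{2dm+2}$. Over each cell $\Psi$, the roots of $\Phi$ are holomorphic functions whose differences have no zeros. Form all $k$-tuples $U$ of real roots lying between $-1$ and $1$. Keep those with $\Pi\circ U\equiv\Psi$, and put $z=(\Psi_1,\dots,\Psi_d)$.

The maps $U$ are injective, and the sets $U(I^k)$ are disjoint. The functions $U_i+1$ and $\det Dz$ have no zeros. Nor has $\det DU$, because $(\det D\Pi\circ U)\det DU=\det D\Psi$. One refinement therefore gives boundedness and (iii).

It remains to bound the uncovered set. Suppose $u\in I^k$ and $\Pi(u)=\Psi(v)$ with $v\in I^k$. Then $u=U(v)$ for some tuple $U$. That tuple was kept unless $v$ lies in the zero set of a non-trivial analytic function, which is a null set. So the uncovered set lies in $\Pi^{-1}(E)$ for a set $E$ with $|E|\le C\tau'$.

By the area formula and Bézout's theorem, the part where $|\det D\Pi|>\sqrt{\tau'}$ has measure at most $C\sqrt{\tau'}$. For the rest we use the Remez inequality of Brudnyi and Ganzburg (1973): a non-zero polynomial $\pi$ of degree at most $D$ satisfies

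$$\big|\{u\in I^k:|\pi(u)|\le\varepsilon\sup\nolimits_{I^k}|\pi|\}\big|\le C\varepsilon^{1/D}.$$

The rest thus has measure at most $C(\sqrt{\tau'}/\tau)^{1/(dm)}=C\tau$. □

The next lemma shows what the Taylor remainder does to a patch.

LEMMA A.4. Let $(U,z)$ be a patch of $p$, and let $0<\eta\le1$. Let $R:I^k\to\mathbb R^d$ and $w:I^k\to\mathbb R$ satisfy $\|R\|_r\le C_1$, $\|w\|_\beta\le C_1$ and $w\ge1/C_1$. Let $\mu$ be the image under $p+\eta R$ of the measure $w(u)\,du$ on $U(I^k)$.

There are constants $K_0,C$, depending only on $d,k,\beta,C_1$, for which the following holds. Call the patch *regular* if $|\det Dz(0)|>K_0\eta$ and *singular* otherwise. Let $B$ be the closed $K_0\eta$-neighbourhood of $z(\partial I^d)$, with $z(I^d)$ added in the singular case. Then:

(i) $|B|\le C\eta$.

(ii) For a singular patch, $\mu$ vanishes outside $B$.

(iii) For a regular patch, $\mu$ agrees outside $B$ with the image under $z$ of a measure $|\det DU(0)|F(t)\,dt$ on $I^d$, where $F\ge1/C$ and $\|F\|_\beta\le C$.

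*Proof.* By Cauchy's estimates, the derivatives of $U$ and $z$ of any fixed order are bounded on $\mathbb D_{7/2}$. Hence $z(\partial I^d)$ is covered by $C\eta^{1-d}$ balls of radius $\eta$. In the singular case we also have $|z(I^d)|\le CK_0\eta$. This proves (i).

Take $K_0>C_1$. The boundary of $z(I^d)$ is $z(\partial I^d)$. So if $x\notin B$ and $|x-x'|\le C_1\eta$, then $x$ and $x'$ are both inside $z(I^d)$ or both outside. Since

$$(p+\eta R)(U(t,s))=z(t)+\eta R(U(t,s)),$$

the measure $\mu$ is carried by $B\cup z(I^d)$. This proves (ii).

For a regular patch, Cramer's rule gives $|(Dz)^{-1}|\le C/(K_0\eta)$ on $\mathbb D_{7/2}$, with $C$ independent of $K_0$. Let $t\in\mathbb D_3$ and $y\in\mathbb C^d$, $|y|<2C_1$. For large $K_0$, the equation $\dot T=\eta Dz(T)^{-1}y$ with initial value $t$ can be solved up to time one. Its final value $T(t,y)$ is holomorphic and is real for real arguments. It satisfies

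$$z(T(t,y))=z(t)+\eta y,\qquad|T(t,y)-t|\le C/K_0.$$

For $s\in I^{k-d}$ and $t\in[-2,2]^d$, put $T_s(t)=T(t,R(U(t,s)))$. Then

$$(p+\eta R)(U(t,s))=z(T_s(t)).$$

Cauchy's estimates and the chain rule give $\|T_s-\mathrm{id}\|_r\le C/K_0$. Since $r>1$, for large $K_0$ the map $T_s$ is injective and its inverse is defined on $I^d$. There $\|T_s^{-1}\|_r\le C$ and $\det DT_s^{-1}\ge1/2$.

Suppose that $z(T_s(t))\notin B$. The observation used for (ii), together with the injectivity of $z$, shows that $t\in I^d$ if and only if $T_s(t)\in I^d$. A change of variables for each fixed $s$ now gives (iii), with

$$F(t)=\int_{I^{k-d}}\Big[(w\circ U)\frac{\det DU}{\det DU(0)}\Big]\big(T_s^{-1}(t),s\big)\,\det DT_s^{-1}(t)\,ds.$$

The integrand is bounded below and has bounded $\beta$-norm in $t$, uniformly in $s$. When $k=d$ the integration is omitted. □

LEMMA A.5. Fix $C_2>0$ and put $\Lambda=(\log n)^{2k+2}$. The following holds for all large $n$. Let $f\in\mathcal F$, let $\ell\in[n^{-C_2},1/\log n]$ be a power of two, and let $\varepsilon\in[1/n,1]$. Then there is a word $(V,H)$ with

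$$\mathrm{len}(V,H)\le\Lambda\ell^{-k}\varepsilon^{-d/\beta},\qquad|V|\le\Lambda\ell^{r-q},\qquad\int_{V^c}(|f-H|-\varepsilon f)_+\le1/n.$$

*Proof.* Cover $[-\log n,\log n]^k$ by at most $C(\log n)^k\ell^{-k}$ dyadic cubes $u_0+\ell I^k$, ignoring their boundaries. The normal mass outside them is $o(1/n)$. Put $\eta=\ell^\beta$ and $\tau=n^{-C_3}$, where $C_3$ is a large integer. Let $\sigma$ be a fixed large integer multiple of $\ell$.

By Taylor's formula, on each cube

$$g(u_0+\ell u)=x_0+\sigma\{p(u)+\eta R(u)\},\qquad u\in I^k,$$

where $x_0=g(u_0)$, $p$ has degree at most $m$, $|p|\le1/2$ on $I^k$, and $\|R\|_r\le C$.

We make two changes, both absorbed in $\eta R$. First add $a(u_1,\dots,u_d)$ to $p$, with $0\le a\le\eta$. The determinant $\det D\Pi(0)$ is a monic polynomial of degree $d$ in $a$, so we can make its modulus at least $c\eta^d$. Then round $x_0$ and the coefficients of $p$ to multiples of $\tau$. For large $C_3$ and $n$, Lemma A.3 applies to $p$ and $\tau$, and still $\|R\|_r\le C$.

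The normal measure on the cube is $\ell^k\varphi(u_0)w(u)\,du$, where

$$w(u)=\exp(-\ell u_0\cdot u-\ell^2|u|^2/2).$$

Since $\ell|u_0|\le C$, Lemma A.4 applies to every patch. There are at most $C(\log n)^{2k}\ell^{-k}$ patches in all. The normal mass they leave uncovered is $o(1/n)$.

Make one block for each patch, with the same label, and with $\kappa\in[K_0\eta,2K_0\eta]$ a multiple of $\tau$. The set of the block has measure at most $C\ell^d\eta$. Since $d+\beta-k=r-q$, summing gives the bound on $|V|$.

For a singular patch take $\Gamma=0$. For a regular patch, approximate

$$\ell^k\varphi(u_0)|\det DU(0)|\,F$$

by Taylor polynomials on a grid of $C\varepsilon^{-d/\beta}$ cubes. As $F\ge1/C$ and $\|F\|_\beta\le C$, the *relative* error can be made at most $\varepsilon$ everywhere. Round the coefficients to multiples of $\tau$ to obtain $\Gamma$. For large $C_3$, the total $L^1$ error due to this rounding is $o(1/n)$.

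Outside $V$, the density $f$ is the sum of the non-negative contributions of the regular patches and a non-negative function of integral $o(1/n)$. The relative errors therefore add up to at most $\varepsilon f$, which gives the third inequality. Finally, each block is described by $C\varepsilon^{-d/\beta}$ integers of modulus at most $n^C$. This gives the first inequality. □

The argument for convergence in variation in the next lemma is standard; compare Alexandrova, Bogachev and Pilipenko (1999).

LEMMA A.6. If $\beta=k-d$, then $\mathcal F$ is compact in $L^1$.

*Proof.* Let $g_j$ satisfy (A2)–(A3). By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$ to a map $g$ satisfying (A2). Weak convergence gives (A3) for $g$ on open sets, and hence on all Borel sets.

Bates (1993) proved that, for $k>d$, the critical values of a map $\mathbb R^k\to\mathbb R^d$ with Lipschitz derivatives of order $k-d$ form a null set. By (A3), it follows that $Dg(Z)$ has rank $d$ almost surely.

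Up to a null set, $\mathbb R^k$ is therefore a countable disjoint union of small cubes $Q$ of the following kind. Near the closure of $Q$, the map $g$ together with $k-d$ of the coordinates is a diffeomorphism $\Pi$ with nearly constant derivative. For large $j$, the corresponding maps $\Pi_j$ are diffeomorphisms there as well.

The densities of the images of $\varphi1_Q$ under $\Pi_j$ converge outside the null set $\Pi(\partial Q)$. By Scheffé's lemma they converge in $L^1$. Projecting onto $\mathbb R^d$ and summing over $Q$ shows that $g_j(Z)\to g(Z)$ in total variation. □

The last lemma supplies the least favourable transformations. Its constants depend only on $d,k,\beta,\theta$. For an integer $N\ge1$, put $b=1/N$ if $r\ge q$ and $b=1$ if $r<q$. Define

$$\ell=b2^{-N},\quad S=\sum_{i=0}^N2^{i(q/r-1)},\quad\eta=(\ell/S)^r,\quad\delta=2^{qN}\eta,\quad\omega=\delta^\theta.\tag{A.2}$$

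Note that $\eta\le\ell^r$ and $\delta\le b^r\le1$.

LEMMA A.7. There are $b^q\ell^{-k}$ disjoint boxes $Q\subset\mathbb R^k$, disjoint sets $E_Q\subset\mathbb R^d$, and maps $g_\epsilon$ indexed by $\epsilon_Q\in\{0,1\}$, with the following properties.

(i) Every $g_\epsilon$ satisfies (A2)–(A3) with $L=M=C_0$.

(ii) Outside the boxes, $g_\epsilon$ does not depend on $\epsilon$. On $Q$ it depends only on $\epsilon_Q$. Its two versions there map $Q$ into $E_Q$ and differ by at most $\eta$.

(iii) $P(Z\in Q)\asymp\omega\ell^k$, and the two versions of the density on $E_Q$ are at $L^1$ distance at least $c\omega\ell^k$.

*Proof. A function of one variable.* Let

$$\mathcal C=\Big\{\eta\sum_{i=0}^{N-1}e_i2^{qi}:e_i\in\{0,1\}\Big\}\subset[0,\delta).$$

Choose a smooth function $D$ with $D(y)\asymp\eta+\operatorname{dist}(y,\mathcal C)$ and $|D^{(j)}|\le C_jD^{1-j}$. The regularized distance from $(y,\eta)$ to $\mathcal C\times\{0\}$ has these properties (Stein, 1970, Chapter VI, Theorem 2). Define an increasing bijection $w$ of $\mathbb R$ by

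$$w^{-1}(y)=\int_0^y\nu,\qquad\nu=1+D^{1/r-1}+\ell\eta D^{-2}.$$

We have $w'=1/\nu(w)$ and $|\nu^{(j)}|\le C\nu D^{-j}$. Induction gives, for $1\le j\le m+1$,

$$|w^{(j)}|\le C\,(\nu^{-j}D^{1-j})\circ w\le C\min(D^{1-j},D^{1-j/r})\circ w.$$

In particular, $w',\dots,w^{(m)}$ are bounded. The function $\varrho=(D\circ w)^{1/r}$ has bounded derivative, and $|w^{(j)}|\le C\varrho^{r-j}$. Use this with $j=m+1$ when $|u-u'|\le c\varrho(u)$, and with $j=m$ otherwise. In both cases $|w^{(m)}(u)-w^{(m)}(u')|\le C|u-u'|^{r-m}$. Thus

$$\|w'\|_\beta\le C.\tag{A.3}$$

Next put

$$\kappa(y)=\sum_{i=0}^N\big(S^{-1}2^{i(q/r-1)}+2^{-i}\big)\frac{1\{|y|\le3\cdot2^{qi}\eta\}}{2^{qi}\eta}.$$

Then $\int\kappa\le18$ and $\sum_{j\in\mathbb Z}\kappa(y-j\eta)\le C/\eta$.

For $|y|\le2\delta$, let $i\in\{0,\dots,N\}$ be least with $\operatorname{dist}(y,\mathcal C)\le2\cdot2^{qi}\eta$. Then $D(y)\asymp2^{qi}\eta\le1$. At least $2^i$ points of $\mathcal C$ lie within $3\cdot2^{qi}\eta$ of $y$. The $i$th term of $\kappa$ therefore gives

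$$\ell\sum_{x\in\mathcal C}\kappa(y-x)\ge(2^{qi}\eta)^{1/r-1}+\frac{\ell}{2^{qi}\eta}\ge c\,\nu(y),\qquad|y|\le2\delta.\tag{A.4}$$

In particular, $|w^{-1}(y)|\le C\ell2^N=Cb$ on this interval.

For $|y|>2\delta$ we have $D\asymp|y|$. Also $\ell\eta=S\eta^{1+1/r}\le\delta^{1+1/r}$. Hence

$$\nu(y)\le C(1+|y|^{1/r-1})\le C/\delta\quad(|y|>2\delta),\qquad|w^{-1}(y)|\le C(b+|y|^{1/r})\quad(|y|\le1).\tag{A.5}$$

*The unperturbed map.* Define $a\ge0$ by $e^{-a^2/2}=\omega$. The table following (3.7) shows that $ab\le C$. Write $u=(u',v)\in\mathbb R^{d-1}\times\mathbb R^q$ and put

$$g_0(u)=(u',G(v)),\qquad G(v)=w(v_1-a)+\sum_{i=2}^q2^{i-1}w(v_i).$$

By (A.3), $\|Dg_0\|_\beta\le C$. At the end we subtract the constant $g_0(0)$ from all maps, which affects nothing else.

To check (A3), let $v$ be standard normal and write $G=\sum2^{i-1}Y_i$, where $Y_1=w(v_1-a)$ and $Y_i=w(v_i)$ for $i\ge2$. The $Y_i$ are independent. For $i\ge2$ the density of $Y_i$ is at most $\nu$. The density of $Y_1$ is

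$$\varphi(a+w^{-1}(y))\,\nu(y)\le\min\{1,\omega e^{a|w^{-1}(y)|}\}\,\nu(y).\tag{A.6}$$

Let $A\subset\mathbb R$ have $|A|\le1$.

Consider first the event $|Y_1|>2\delta$. For $2\delta<|y|\le1$ we have

$$\omega\exp(Ca|y|^{1/r})\le C|y|^\theta.$$

If $a|y|^{1/r}\le1$, this follows from $\omega=\delta^\theta$. Otherwise $|y|^{-\theta}\le a^{r\theta}$, and $a^{r\theta}e^{Ca-a^2/2}$ is bounded. By (A.5) and (A.6), the density of $Y_1$ is thus at most $C(1+|y|^{\theta-1})$ for all $|y|>2\delta$. Conditioning on the other variables gives

$$P(G\in A,\ |Y_1|>2\delta)\le C|A|^\theta.$$

On $|y|\le2\delta$ the density of $Y_1$ is at most $C\omega\nu$, so $P(|Y_1|\le2\delta)\le C\omega$. We claim that this event contributes at most $C\omega/\delta$ to the density of $G$. Where some other $|Y_i|$ exceeds $2\delta$, this follows from (A.5) and independence.

Where all $|Y_i|\le2\delta$, apply (A.4) to each variable. As $x_1,\dots,x_q$ range over $\mathcal C$, the sum $\sum2^{i-1}x_i$ takes each of the values $0,\eta,\dots,(2^{qN}-1)\eta$ exactly once. The two bounds on $\kappa$ therefore bound the contribution by $C\omega\ell^q/\eta=C\omega b^q/\delta$. This proves the claim, and so

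$$P(G\in A,\ |Y_1|\le2\delta)\le C\omega\min(1,|A|/\delta)\le C|A|^\theta.$$

Thus $P(G\in A)\le C|A|^\theta$, the case $|A|>1$ being trivial. Apply this to the sections of a set in $\mathbb R^d$ and use Jensen's inequality in $u'$. This gives (A3) for $g_0$.

*The perturbations.* For $x\in\mathcal C$, let $I_x=w^{-1}([x,x+2^{-q}\eta])$. On $[x,x+2^{-q}\eta]$ we have $\nu\asymp\ell/\eta$. Hence $|I_x|\asymp\ell$, and $w'\asymp\eta/\ell$ on $I_x$. Divide $[0,1)^{d-1}$ into half-open cubes $Q'$ of side $\ell$. For $x_1,\dots,x_q\in\mathcal C$ put $y_Q=\sum2^{i-1}x_i$ and

$$Q=Q'\times(a+I_{x_1})\times I_{x_2}\times\dots\times I_{x_q},\qquad E_Q=Q'\times[y_Q,y_Q+\eta).$$

There are $\ell^{1-d}2^{qN}=b^q\ell^{-k}$ boxes. The sets $E_Q$ are disjoint, and $g_0(Q)\subset E_Q$. Since $I_x\subset[0,Cb]$ and $ab\le C$, we have $\varphi\asymp\omega$ on every $Q$.

Let $\chi_Q$ be a fixed non-zero smooth bump with values in $[0,1]$, rescaled to have support in the interior of $Q$. Obtain $g_\epsilon$ by adding $c\eta\sum\epsilon_Q\chi_Q$ to the last coordinate of $g_0$. As $\eta\le\ell^r$, the bound in (A2) is preserved up to a constant.

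Consider a segment through $Q$ parallel to the $v_1$ axis. For small $c$, the last coordinate of $g_\epsilon$ still has derivative $\asymp\eta/\ell$ along it, and its values at the endpoints are unchanged. So the image of the segment is unchanged, and the image density changes by at most a constant factor. This proves (i) and (ii).

Finally, changing $\epsilon_Q$ from $0$ to $1$ increases the integral of $(x_d-y_Q)/\eta$ over $E_Q$, under the law of $g_\epsilon(Z)$, by

$$c\int\chi_Q\varphi\asymp\omega\ell^k.$$

Here $x_d$ is the last coordinate in $\mathbb R^d$, so the integrand lies in $[0,1]$ on $E_Q$. This proves (iii). □
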